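# Dynamic Resource Provisioning in Cloud Computing: A Short Proof by Exact Rounding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Li and Wu designed a polynomial-time auction of Virtual Machine (VM) bundles that is truthful in expectation and α-approximate in social welfare. Their proof analyzes a primal-dual algorithm, then uses it within the ellipsoid method to decompose a fractional solution. We replace both stages with a five-line recursion, analyzed by one inequality and one induction. The setting is theirs: XOR bids are listed explicitly, no bundle takes more than a $1/\Lambda$ share of any of the $t$ resources, $\Lambda>1$, and a user's report cannot alter $\Lambda$ or α. We recover exactly the same winning probabilities, expected payments and approximation factor. With exact real arithmetic, which the original also uses, the proof permits a strictly smaller factor, tending to about $2.27$ as $\Lambda\to\infty$ with $t$ fixed.**

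## I. INTRODUCTION

A cloud provider assembles VMs from a pool of resources such as CPU, RAM and storage. Under *dynamic provisioning*, it decides what to assemble after its users have bid for VM bundles. Welfare maximization then contains the knapsack problem, so the exact Vickrey-Clarke-Groves (VCG) auction is NP-hard to run.

The main result of Zhang, Li and Wu [1, Theorem 4] overcomes this obstacle by randomization. They run VCG on the linear programming relaxation, obtaining a fractional allocation $\boldsymbol x^*$. They then draw a feasible integer allocation whose mean is exactly $\boldsymbol x^*/\alpha$. Once such a lottery is available, truthfulness and the welfare guarantee take a few lines.

The difficulty lies in building the lottery. Lower bounds on the winning probabilities do not suffice, since the truthfulness argument needs equality. In [1], equality is reached through a greedy algorithm, dual fitting, a bound on the integrality gap, a pair of exponentially large linear programs (LPs), and the ellipsoid method.

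This work samples the lottery directly. We write down an explicit function $g(L)$ of the current resource load $L$, and promise every waiting user exactly $g(L)$ times its fractional allocation. To keep the promise, we let a uniformly random user draw a bundle, and recurse on the others. A concavity estimate shows that every user then receives *at least* what was promised. Because the recursive call keeps its own promise exactly, the excess is given by a formula, and one coin per user removes it.

The complete proof consists of Lemma 1, Lemma 2 and the usual VCG calculation in Theorem 1. Its only external ingredient is that explicitly given LPs can be solved in polynomial time. It covers every $t\ge1$, every $\Lambda>1$ and any number of bids per user. As in [1], the scaling factor is held fixed when a user changes its report.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV presents the rounding algorithm, from which Sec. V derives the auction. Sec. VI compares the proofs, and Sec. VII concludes. Two appendices, not needed for Theorem 1, treat the greedy algorithm of [1] and finite precision.

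## II. PREVIOUS LITERATURE

The auction in [1] follows Lavi and Swamy [2], who combine fractional VCG with the decomposition technique of Carr and Vempala [3]. That technique needs an algorithm verifying the integrality gap, which [1] adapts from Briest *et al.* [4]. We retain the scaled VCG argument and the payment rule of [2].

The simplest alternatives that we know for this theorem replace the ellipsoid method. Kraft *et al.* [5] use a geometric iteration, and Elbassioni *et al.* [6] use multiplicative weights. Both still need the verifier and its analysis, a convergence proof and a correction step, and both lose a factor $1+\delta$. Fadaei [7] obtains exact decompositions by column generation, without a bound on the number of iterations. Parekh [8] builds decompositions directly for demand and hypergraph matching.

Cancelling a tentative win in order to equalize probabilities is an idea of Archer *et al.* [9]. Dobzinski *et al.* [10] use it to scale an LP solution exactly, and theirs is the closest argument to ours. They compute the cancellation probabilities by enumerating all coin outcomes, and so bound communication but not running time. In contention resolution, the same device is called attenuation and is often implemented by simulation [11]. Random arrival orders have been analyzed through martingales by Adamczyk and Włodarczyk [12], and through induction on prescribed selection probabilities by MacRury and Ma [13].

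Our exponential potential and its base are essentially those of [1], [4]. Young [14] explains how such potentials arise from random sampling with a stopping rule. What we add is to turn the potential into an exact winning probability *conditional on the current load*. The cancellation probabilities can then be computed by looking one step ahead. We have not found this recursion in the literature.

## III. SYSTEM MODEL AND PRELIMINARIES

### A. The Cloud Market

The provider owns $c_k$ units of resource $k$, for $1\le k\le t$. Assembling a VM bundle $S$ consumes $d_k(S)\ge0$ units of resource $k$. There is a set $\mathcal B$ of $n$ users. User $i$ submits a nonempty list $B_i$ of bundles with prices $b_i(S)\ge0$, and wins at most one of them. Let $M=\sum_i|B_i|$.

Let $\Lambda>1$ satisfy $d_k(S)\le c_k/\Lambda$ for all resources and submitted bundles. In [1], $\Lambda=\min_k c_k/R_k$, where $R_k$ is the largest demand of a bundle for resource $k$. The *load* of $S$ is the vector $a(S)\in[0,1]^t$ with entries $a_k(S)=\Lambda d_k(S)/c_k$.

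Let $P$ be the set of all $\boldsymbol x\ge0$ satisfying

$$\sum_{S\in B_i}x_i(S)\le1\quad\forall i,\qquad\quad \sum_{i\in\mathcal B}\sum_{S\in B_i}a_k(S)\,x_i(S)\le\Lambda\quad\forall k. \tag{1}$$

The feasible allocations are the integer points of $P$. Write $b_i(\boldsymbol x)=\sum_S b_i(S)x_i(S)$. The LP relaxation (LPR) maximizes $\sum_i b_i(\boldsymbol x)$ over $P$. Its value $W^*$ is at least the optimal integer welfare.

Each user has a true list of bundles with values $v_i(S)\ge0$. An unlisted bundle is worth the best listed bundle that it contains, or zero if there is none. Utility is value minus payment. An auction is *truthful in expectation* if the true report maximizes each user's expected utility, whatever the others report.

### B. The Guarantee to Be Proved

Define

$$q=e\,t^{1/(\Lambda-1)},\qquad \Delta=\Lambda(q-1)>1,\qquad T=\frac{\Lambda-1}{\Delta}.$$

Let $\epsilon\ge1$ be the least number such that $d_k(S)\le\epsilon\, d_k(S')$ for every $k$ and any two bundles of the same user. If there is none, the bound of [1] is vacuous. The factor proved in [1] is

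$$\alpha_{\rm ZLW}=1+\epsilon\frac{\Lambda}{\Lambda-1}\left(e\,t^{1/(\Lambda-1)}-1\right)=1+\frac{\epsilon}{T}.$$

We prove the result for every $\alpha\ge\alpha^*$, where

$$\alpha^*=\frac1{1-e^{-T}}=1+\frac1{e^T-1}<1+\frac1T\le\alpha_{\rm ZLW}. \tag{2}$$

Two conventions are implicit in [1], and we adopt both.

*Fixed parameters.* The numbers $\Lambda$ and $\alpha$ do not change with a user's report. This holds if bundles are public and only prices are private. It also holds for private bundles if the provider announces $\Lambda$ and $\alpha$ beforehand, and true and reported bundles respect the caps $c_k/\Lambda$. Some such convention is needed in [1], since otherwise a user could gain by withdrawing a losing bid to lower $\epsilon$.

*Arithmetic.* Since $\alpha_{\rm ZLW}$ is in general irrational, operations on reals (including $\exp$ and $\ln$) and biased coin flips count as single steps. Appendix B gives a rational implementation.

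## IV. A RECURSIVE ROUNDING ALGORITHM

### A. The Rounding Algorithm

Fix $\boldsymbol x\in P$. A *draw* for user $j$ is bundle $S$ with probability $x_j(S)$, and nothing (of load zero) with the remaining probability. Let $A_j\in[0,1]^t$ be the load of such a draw. By (1), $\sum_j\mathbb E[A_{j,k}]\le\Lambda$ for every $k$.

For a load vector $L$, define

$$\Phi(L)=\sum_{k=1}^t q^{\,L_k-(\Lambda-1)},\qquad g(L)=\max\left\{0,\;1-\Phi(L)^{1/\Delta}\right\}.$$

Since $\Phi(0)=e^{-(\Lambda-1)}$, we have $g(0)=1/\alpha^*$. If $g(L)>0$, then every term of $\Phi(L)$ is below $1$. Hence $L_k<\Lambda-1$ for all $k$, and any one further bundle fits.

Algorithm 1 takes the set $U$ of waiting users and the current load $L$. For $i\in U$, it uses the number

$$p_i=\frac1{|U|}\Big(1+\sum_{j\in U\setminus\{i\}}\mathbb E\,g(L+A_j)\Big). \tag{3}$$

Each expectation in (3) is an explicit sum of $|B_j|+1$ terms. Thus $p_i$ is determined by $U$ and $L$, before any random choice in the call.

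---
**Algorithm 1** $\mathrm{Round}(U,L)$

1. If $U=\emptyset$ or $g(L)=0$, return the empty allocation.
2. Pick $j\in U$ uniformly at random, and let $S$ be a draw for $j$.
3. Let $Y=\mathrm{Round}(U\setminus\{j\},\,L+a(S))$, and extend $Y$ by giving $S$ to $j$.
4. Independently for each winner $i$ in $Y$, keep its bundle with probability $g(L)/p_i$, and cancel it otherwise.
5. Return $Y$.
---

The recursion has depth at most $n$, and each call costs $O(Mt)$ operations.

### B. Solution Feasibility and Winning Probabilities

We first check that line 4 uses valid probabilities.

**Lemma 1.** *If $g(L)>0$, then $p_i\ge g(L)$ for every $i\in U$.*

*Proof:* Write $g=g(L)$, so that $\Phi(L)^{1/\Delta}=1-g$. The weights $w_k=q^{L_k-(\Lambda-1)}/\Phi(L)$ sum to $1$. For $a\in[0,1]^t$, convexity gives $q^{a_k}\le1+(q-1)a_k$. Concavity gives $(1+u)^{1/\Delta}\le1+u/\Delta$ for $u\ge0$. Therefore

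$$\Phi(L+a)^{1/\Delta}\le(1-g)\Big(1+(q-1)\sum_kw_ka_k\Big)^{1/\Delta}\le(1-g)\Big(1+\frac1\Lambda\sum_kw_ka_k\Big),$$

which implies

$$g(L+a)\ge g-\frac{1-g}{\Lambda}\sum_kw_ka_k .$$

Substitute $a=A_j$, take expectations, and sum over $j\in U\setminus\{i\}$. Since $\sum_j\mathbb E[A_{j,k}]\le\Lambda$ and $\sum_kw_k=1$,

$$|U|\,p_i\ge1+(|U|-1)g-(1-g)=|U|\,g. \qquad\square$$

**Lemma 2.** *Let $L\in[0,\Lambda]^t$. Then $\mathrm{Round}(U,L)$ gives at most one bundle to each user of $U$, with total load at most $\Lambda-L_k$ on each resource $k$. User $i\in U$ receives $S$ with probability exactly $g(L)\,x_i(S)$.*

*Proof:* We use induction on $|U|$. The claims are immediate if the algorithm returns in line 1. Otherwise $g(L)>0$, so the load passed to the recursive call lies in $[0,\Lambda]^t$. By induction, the allocation $Y$ of line 3 satisfies the first claim, and cancellation preserves it.

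Now fix $i$ and $S$, and consider the probability that $i$ holds $S$ after line 3. If line 2 picks $i$, it is $x_i(S)$. If line 2 picks $j\ne i$, it is $\mathbb E\,g(L+A_j)\cdot x_i(S)$ by induction. Averaging over the $|U|$ picks gives $p_i\,x_i(S)$. Line 4, which is valid by Lemma 1, multiplies this by $g(L)/p_i$. □

In particular, $\mathrm{Round}(\mathcal B,0)$ always returns a feasible allocation, and its mean is exactly $\boldsymbol x/\alpha^*$.

## V. A RANDOMIZED AUCTION MECHANISM

### A. The Fractional VCG Auction

Let $\boldsymbol x^*$ be an optimal solution to the LPR. Let $V_i$ be the optimal value of the LPR without user $i$, which does not depend on $i$'s report. The fractional VCG payment is

$$\Pi_i^F=V_i-\sum_{j\ne i}b_j(\boldsymbol x^*).$$

Since $\sum_{j\ne i}b_j(\boldsymbol x^*)\le V_i\le W^*$, we have $0\le\Pi_i^F\le b_i(\boldsymbol x^*)$.

### B. The Randomized Auction

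---
**Algorithm 2** The Randomized VM Auction

1. Compute $\boldsymbol x^*$ and the payments $\Pi_i^F$.
2. Allocate by $\mathrm{Round}(\mathcal B,0)$, applied to $\boldsymbol x=(\alpha^*/\alpha)\,\boldsymbol x^*$.
3. If user $i$ wins $S$, charge it $b_i(S)\,\Pi_i^F/b_i(\boldsymbol x^*)$, or $0$ if $b_i(\boldsymbol x^*)=0$.
---

Losers pay nothing, and no winner pays more than its bid.

**Theorem 1.** *Let $\Lambda>1$ and $\alpha\ge\alpha^*$ be fixed, under the conventions of Sec. III-B. In particular, $\alpha=\alpha_{\rm ZLW}$ is allowed. Algorithm 2 runs in polynomial time and always returns a feasible allocation. User $i$ wins $S$ with probability $x_i^*(S)/\alpha$ and pays $\Pi_i^F/\alpha$ in expectation. The auction is truthful in expectation, and its expected welfare under truthful bids is at least $1/\alpha$ times the optimum.*

*Proof:* The auction solves $n+1$ explicit LPs and performs $O(nMt)$ further operations. Since $\alpha\ge\alpha^*$, the point $\boldsymbol x$ lies in $P$. By Lemma 2, the allocation is feasible and has mean $\boldsymbol x^*/\alpha$. By linearity, the expected payment of $i$ is $\Pi_i^F/\alpha$, and the expected welfare under truthful bids is $W^*/\alpha$.

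Fix the reports of all users except $i$. If $i$'s report leads to the LPR solution $\boldsymbol x'$, its expected utility is

$$\frac1\alpha\Big(\sum_Sv_i(S)\,x_i'(S)+\sum_{j\ne i}b_j(\boldsymbol x')-V_i\Big). \tag{4}$$

In $\boldsymbol x'$, replace each bundle of $i$ outside its true list by the best listed bundle that it contains, or by nothing. This leaves (4) unchanged and gives a feasible point of the LPR for the true report. The true report maximizes (4) over all such points, because $\alpha$ and $V_i$ are constants. □

By (2), this establishes the guarantee of [1, Theorem 4] for all parameter values. The argument for truthfulness and welfare uses only the mean of the lottery. It therefore applies equally to the lottery computed in [1], whose existence also follows from Lemma 2.

*Remark.* The charge $\Pi_i^F/\alpha$ in [1] must be read as an expected payment, as it is in the proof given there. Collecting that amount only upon winning would not be truthful. For example, take one resource of capacity $2$ and three unit-demand users with values $2,2,1$. By bidding $3$, the last user would sometimes win, at the price $2/\alpha_{\rm ZLW}<1$.

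### C. Decomposing the Fractional Solution

The auction needs only one sample. The method of [1] also lists the whole lottery, and such a list can be extracted from our recursion.

**Theorem 2.** *For $\alpha\ge\alpha^*$, in the arithmetic model of Sec. III-B, a deterministic polynomial-time algorithm writes $\boldsymbol x^*/\alpha$ as a convex combination of at most $M+1$ feasible allocations. The best of them has welfare at least $W^*/\alpha$.*

*Proof:* Consider the rounding in line 2 of Algorithm 2. A *history* $h$ is an initial sequence of its picks $(j,S)$. It is *complete* if the next call returns in line 1 of Algorithm 1. Let $L$ be the load of $h$. Let $\theta_i$ be the product of the keeping probabilities of user $i$ over the calls recorded in $h$ in which $i\in U$.

The conditional mean $\mu(h)$ of the final output is explicit. A picked user $i$ has entry $\theta_i$ at its drawn bundle, if any, and zero elsewhere. By Lemma 2, an unpicked user $i$ has entries $\theta_i\,g(L)\,x_i(S)$.

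We maintain $\boldsymbol x^*/\alpha$ as a convex combination of vectors $\mu(h)$, starting from the empty history. In each round, replace every incomplete history by its at most $M+n$ one-step extensions, weighted by their probabilities. Then apply Carathéodory's reduction: while the vectors in use are affinely dependent, shift the weights along a dependency until one vanishes. At most $M+1$ histories remain.

After $n$ rounds, all histories are complete. Each $\mu(h)$ now has entries in $[0,1]$ and is supported on the picked bundles, which form a feasible allocation. For $u$ uniform in $(0,1)$, keep the bundles whose entries exceed $u$. This expresses $\mu(h)$ as a convex combination of at most $n+1$ feasible allocations. One more reduction gives the list, whose weighted average welfare is $W^*/\alpha$. □

## VI. COMPARISON OF THE PROOFS

Tab. I shows what each proof needs in addition to fractional VCG.

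TABLE I
INGREDIENTS FOR CONSTRUCTING THE LOTTERY

| Task | Proof in [1] | Using [5] or [6] | This work |
|---|---|---|---|
| Obtain the factor | Greedy algorithm, dual fitting, case analysis | A verifier and its analysis | Lemma 1 |
| Obtain the exact mean | Duality for exponential-size LPs | Approximate decomposition, then correction | Lemma 2 |
| Bound the running time | Ellipsoid method with an oracle | Convergence analysis | Recursion depth at most $n$ |

The factor $\alpha^*$ does not involve $\epsilon$. For fixed $t$ and $\Lambda\to\infty$, it tends to $1/(1-e^{-1/(e-1)})\approx2.27$, while $\alpha_{\rm ZLW}$ tends to $1+\epsilon(e-1)\ge e$. We do not claim that $\alpha^*$ is the best known factor. For instance, ratios close to $1$ are known for multi-unit auctions with large supply [2].

## VII. CONCLUSION

The auction guarantee of Zhang, Li and Wu follows from a direct rounding of the fractional VCG solution. Prescribing each user's winning probability as a function of the current load lets a single induction establish both feasibility and exact scaling. No integrality gap verifier or decomposition LP is required.

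## APPENDIX A
## THE GREEDY ALGORITHM

Theorem 2 already gives a deterministic approximation algorithm. For completeness, we also prove that the particular greedy algorithm of [1, Theorem 3] has ratio $\alpha_{\rm ZLW}$. The argument condenses that of [1], [4]. Here $\Lambda=\min_kc_k/R_k$, the number $\epsilon$ is finite, and every bundle consumes some resource.

Let $S_i$ be a highest-priced bundle of user $i$. The algorithm starts from $z_k=1/c_k$. It runs while $Z=\sum_kc_kz_k<te^{\Lambda-1}$ and some user is unserved. Each of its at most $n$ iterations gives $S_i$ to an unserved user maximizing $b_i(S_i)/\sum_kd_k(S_i)z_k$. It then multiplies each $z_k$ by $(te^{\Lambda-1})^{d_k(S_i)/(c_k-R_k)}$.

*Proof of the guarantee:* An iteration begins only if $c_kz_k<te^{\Lambda-1}$ for all $k$. Less than $c_k-R_k$ of resource $k$ is then in use, so the output is feasible.

Let $W$ be the final welfare, and assume $W<W^*$. Some user is then unserved at the end, so $\ln Z$ has grown by at least $\Lambda-1$.

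Consider an iteration with maximum ratio $f$ and winning price $b$. Every bid of an unserved user satisfies $b_i(S)\le b_i(S_i)\le\epsilon f\sum_kd_k(S)z_k$. Served users contribute at most $W$ to the value of $\boldsymbol x^*$. Summing against $\boldsymbol x^*$ thus gives $W^*\le W+\epsilon fZ$.

Since $te^{\Lambda-1}=q^{\Lambda-1}$ and $c_k-R_k\ge c_k(\Lambda-1)/\Lambda$, the winning bundle $S$ multiplies $z_k$ by at most $q^{a_k(S)}\le1+\Delta d_k(S)/c_k$. Hence $Z$ grows by at most $\Delta b/f$, and $\ln Z$ by at most

$$\frac{\Delta b}{fZ}\le\frac{\epsilon\Delta b}{W^*-W}.$$

Summing over the iterations yields $\Lambda-1\le\epsilon\Delta W/(W^*-W)$, that is, $W^*\le\alpha_{\rm ZLW}W$. □

## APPENDIX B
## FINITE PRECISION

Suppose that the input, $\Lambda$ and $\alpha$ are rational, with $\alpha\ge1+1/T$. This includes every rational $\alpha\ge\alpha_{\rm ZLW}$. We show that Theorems 1 and 2 then hold exactly, with polynomial bit complexity and coins of rational bias.

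*Proof:* If $\alpha\ge n$, pick one user $i$ uniformly and give it $S$ with probability $n\,x_i^*(S)/\alpha$. This is an explicit lottery with the required mean.

Otherwise $1/n<T<1$ and $q<n$. Put $\eta=1/(11n^3)$. Then

$$g(0)-\frac1\alpha\ge\frac1{1+T}-e^{-T}=\frac{e^T-1-T}{(1+T)e^T}\ge\frac{T^2}{4e}>n\eta .$$

For $1\le r\le n$, let $g_r(L)$ be the positive part of a rational number in $[\,g(L)-r\eta,\;g(L)-(r-1)\eta\,]$, chosen by a fixed deterministic rule. This requires only evaluating $g$ to within $\eta/2$, which takes polynomial time.

In a call with $|U|=r$, use $g_r(L)$ in lines 1 and 4 of Algorithm 1, and use $g_{r-1}$ in (3), where the sum is empty if $r=1$. Since $g_r\le g$, a call that passes line 1 has $g(L)>0$, and feasibility is preserved. By Lemma 1, the modified $p_i$ is at least $g(L)-(r-1)\eta$. It is also positive, so $p_i\ge g_r(L)$.

The induction of Lemma 2 now gives winning probabilities exactly $g_r(L)x_i(S)$. Since $g_n(0)\ge1/\alpha$, the point $\boldsymbol x^*/(\alpha g_n(0))$ lies in $P$, and rounding it gives mean exactly $\boldsymbol x^*/\alpha$.

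In Theorem 2, each entry of $\mu(h)$ is a product of $O(n)$ rationals of polynomial length. After each reduction, the weights are the unique affine coordinates of $\boldsymbol x^*/\alpha$ with respect to the remaining vectors. Their lengths therefore stay polynomial from round to round. □

## REFERENCES

[1] L. Zhang, Z. Li, and C. Wu, "Dynamic Resource Provisioning in Cloud Computing: A Randomized Auction Approach," in *Proc. of IEEE INFOCOM*, 2014, pp. 433–441.

[2] R. Lavi and C. Swamy, "Truthful and Near-Optimal Mechanism Design via Linear Programming," in *Proc. of IEEE FOCS*, 2005.

[3] R. Carr and S. Vempala, "Randomized Metarounding," *Random Struct. Algorithms*, vol. 20, no. 3, pp. 343–352, 2002.

[4] P. Briest, P. Krysta, and B. Vöcking, "Approximation Techniques for Utilitarian Mechanism Design," in *Proc. of ACM STOC*, 2005.

[5] D. Kraft, S. Fadaei, and M. Bichler, "Fast Convex Decomposition for Truthful Social Welfare Approximation," arXiv:1408.2690, 2014.

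[6] K. Elbassioni, K. Mehlhorn, and F. Ramezani, "Towards More Practical Linear Programming-based Techniques for Algorithmic Mechanism Design," arXiv:1408.1577, 2014.

[7] S. Fadaei, "Mechanism Design via Dantzig-Wolfe Decomposition," arXiv:1508.04250, 2015.

[8] O. Parekh, "Iterative Packing for Demand and Hypergraph Matching," arXiv:1604.00310, 2016.

[9] A. Archer, C. Papadimitriou, K. Talwar, and É. Tardos, "An Approximate Truthful Mechanism for Combinatorial Auctions with Single Parameter Agents," in *Proc. of ACM-SIAM SODA*, 2003.

[10] S. Dobzinski, H. Fu, and R. Kleinberg, "Truthfulness via Proxies," arXiv:1011.3232, 2010.

[11] B. Brubach, K. A. Sankararaman, A. Srinivasan, and P. Xu, "Algorithms to Approximate Column-Sparse Packing Problems," arXiv:1711.02724, 2017.

[12] M. Adamczyk and M. Włodarczyk, "Random Order Contention Resolution Schemes," arXiv:1804.02584, 2018.

[13] C. MacRury and W. Ma, "Random-order Contention Resolution via Continuous Induction: Tightness for Bipartite Matching under Vertex Arrivals," arXiv:2310.10101, 2023.

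[14] N. E. Young, "K-Medians, Facility Location, and the Chernoff-Wald Bound," arXiv:cs/0205047, 2002; see also "Randomized Rounding without Solving the Linear Program," arXiv:cs/0205036, 2002.
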